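# Exact minimax estimation of the cross ratio function in shared frailty models

Claude

*Autonomous unpublished manuscript*

**Abstract** The cross ratio function (CRF) is a standard tool for judging which frailty distribution suits clustered failure times. We determine how accurately it can be estimated when a shared frailty model holds but the frailty distribution, the continuous cumulative baseline hazards and the censoring distribution are all unknown. Censoring is independent, and a positive fraction of the clusters is followed to the end of the study. No moment or differentiability conditions are imposed. For pairs and interior time points, we construct an estimator with a centred normal limit at rate $(n/\ln n)^{1/2}$. It attains the local asymptotic minimax constant, both at a point and in a weighted supremum norm. Its bandwidth is given by a formula, and a multiplier bootstrap yields simultaneous bands with asymptotically exact coverage. The constant depends on the end of follow-up, however small the fraction followed that long. We also find the pointwise constant for uncensored pairs. The rate $n^{1/2}$, which cannot be attained locally uniformly with pairs, is attained with triples, without smoothing.

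**Keywords** Archimedean copula · Bivariate censoring · Confidence band · Cross ratio function · Frailty · Minimax constant

## 1 Introduction

Clayton (1978) measured the local association between two failure times by

$$\theta(t_1,t_2)=\frac{\lambda(t_1\mid T_2=t_2)}{\lambda(t_1\mid T_2>t_2)},\tag{1}$$

where $\lambda$ denotes a conditional hazard rate of $T_1$. A principal use of this function concerns the shared frailty model (Duchateau and Janssen 2008). Given an unobserved $Z\ge0$ with distribution $G$, the two times are independent with cumulative hazards $Z\Lambda_1$ and $Z\Lambda_2$. With $t=(t_1,t_2)$, their joint survival function is

$$S(t)=\psi(x(t)),\qquad x(t)=\Lambda_1(t_1)+\Lambda_2(t_2),\qquad \psi(x)=Ee^{-xZ}.\tag{2}$$

Oakes (1989) showed that (1) then becomes

$$\theta(t)=\frac{\psi(x)\psi''(x)}{\psi'(x)^2},\qquad x=x(t).\tag{3}$$

We take (3) as the definition, so that hazard rates need not exist. The quantity $\theta-1$ is the relative variance of the frailty among survivors. As a function of $x$ it determines $G$ up to scale (Farrington et al. 2012; see also Bardo and Unkel 2023). Estimating it is therefore a way to let the data choose the frailty distribution.

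Viswanathan and Manatunga (2001), Chen and Bandeen-Roche (2005) and Glidden (2007) built diagnostics on this idea. We know of no optimality theory for them. Genest and Rivest (1993), Wang and Wells (2000) and Genest et al. (2011) based inference for Archimedean copulas on Kendall's distribution, which for pairs involves only the first derivative of $\psi$. Tedesco (2026) treats an unknown generator under dependent censoring with an excluded covariate, a different sampling scheme.

Without assuming (2), Hu et al. (2011) fitted parametric surfaces to $\ln\theta$. Abrams et al. (2020) gave a fully nonparametric Bernstein estimator, whose asymptotic mean squared error is at best of order $n^{-2/3}$. They left the choice of smoothing parameters and the validity of the bootstrap open. Abrams et al. (2024) and Sercik et al. (2026) developed the Bernstein approach further, the latter under univariate censoring.

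In this paper we find the exact price of not knowing $G$ in (2). Sect. 2 defines the estimator. Sect. 3 gives its asymptotic normality at rate $(n/\ln n)^{1/2}$ and bootstrap confidence bands. Sect. 4 shows that neither the rate nor the constant can be improved, even if the baseline hazards and the censoring distribution are known. Sect. 5 interprets the constant, and Sect. 6 shows that a third cluster member restores the parametric rate. The Appendix contains all proofs.

Several ingredients come from elsewhere. Exact minimax constants for analytic functions observed on a known scale are due to Golubev and Levit (1996) and Golubev et al. (1996); see Ibragimov (2001) for bounded intervals and Kim (2014) for normal mixtures. The geometry of a half-plane with a slit also governs the extrapolation of completely monotone functions (Brown and Grabovsky 2024). We use the radial variable of McNeil and Nešlehová (2009), the stability of Cauchy's equation (Hyers 1941; Skof 1983), and kernel correction of a preliminary fit (cf. Hjort and Glad 1995). The main difficulty here is that the scale $x(t)$ is unknown and need not be smooth. A direct bound on the effect of estimating it is larger than the error we want to evaluate.

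## 2 The estimator

### 2.1 Data and conditions

We observe $n$ independent copies of $(Y_1,Y_2,\delta_1,\delta_2)$, where $Y_j=T_j\wedge C_j$ and $\delta_j=1\{T_j\le C_j\}$. Follow-up ends at known times $\tau_1,\tau_2$, and $t$ ranges over $[0,\tau_1]\times[0,\tau_2]$. For $\kappa>0$, let $\mathcal P(\kappa)$ be the class of models satisfying the following conditions.

- (a) Equation (2) holds with $\Lambda_j$ continuous and nondecreasing and $\Lambda_j(0)=0$. The scale of $Z$ is fixed by $\Lambda_1(\tau_1)+\Lambda_2(\tau_2)=1$.
- (b) $(C_1,C_2)$ is independent of $(T_1,T_2)$, $0\le C_j\le\tau_j$, and $P(C_1=\tau_1,C_2=\tau_2)\ge\kappa$.
- (c) $P(T_1>\tau_1,T_2\le\tau_2)\ge\kappa$ and $P(T_1\le\tau_1,T_2>\tau_2)\ge\kappa$.

We may write $T_j=\Lambda_j^{-1}(X_j)$, where $\Lambda_j^{-1}(s)=\inf\{r:\Lambda_j(r)\ge s\}$ and $(X_1,X_2)$ has density $\psi''(x_1+x_2)$ on $(0,\infty)^2$. Put

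$$V_j=\Lambda_j(C_j),\qquad \delta=\delta_1\delta_2,\qquad R=\Lambda_1(Y_1)+\Lambda_2(Y_2).$$

Then $\delta_j=1\{X_j\le V_j\}$ and $\Lambda_j(Y_j)=X_j\wedge V_j$. On $\{\delta=1\}$, the variable $R$ has sub-density

$$\rho(x)=\psi''(x)W(x),\qquad W(x)=\int_0^xP(V_1\ge s,V_2\ge x-s)\,ds.\tag{4}$$

Let $e_x(y_1,y_2)=(y_1\wedge x+y_2\wedge x-x)_+$. This is the length of $\{s\in[0,x]:s\le y_1,\ x-s\le y_2\}$, so

$$W(x)=Ee_x(V_1,V_2),\qquad \psi(x)W(x)=Ee_x(\Lambda_1(Y_1),\Lambda_2(Y_2)).\tag{5}$$

### 2.2 A preliminary fit

Let $H_n(t)=n^{-1}\sum_i1\{Y_{1i}\ge t_1,Y_{2i}\ge t_2\}$. Following the path construction of Campbell and Földes (1982), define $\widehat S$ by

$$-\ln\widehat S(t)=\frac1n\sum_{i=1}^n\left[\frac{\delta_{1i}1\{Y_{1i}\le t_1\}}{H_n(Y_{1i},0)}+\frac{\delta_{2i}1\{Y_{1i}\ge t_1,Y_{2i}\le t_2\}}{H_n(t_1,Y_{2i})}\right].\tag{6}$$

Among all functions of the form (a), choose $\widetilde S=\widetilde\psi(\widetilde\Lambda_1+\widetilde\Lambda_2)$ with supremum distance to $\widehat S$ within $n^{-1/2}$ of the infimum. A measurable choice is the first such element of a countable dense subset. Put

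$$\widehat x(t)=\widetilde\Lambda_1(t_1)+\widetilde\Lambda_2(t_2),\qquad \widehat R_i=\widehat x(Y_{1i},Y_{2i}).$$

By (4) and (5), natural estimators of $W$ and of the measure $\psi''(s)\,ds$ are

$$\widehat W(x)=\frac{1}{n\widetilde\psi(x)}\sum_{i=1}^ne_x\big(\widetilde\Lambda_1(Y_{1i}),\widetilde\Lambda_2(Y_{2i})\big),\qquad \widehat N(A)=\frac1n\sum_{i=1}^n\frac{\delta_i1\{\widehat R_i\in A\}}{\widehat W(\widehat R_i)},$$

where $\delta_i=\delta_{1i}\delta_{2i}$. Undefined expressions are set to zero.

### 2.3 The local correction

Write $\ell=\ln n$ throughout. For $0<x<1$, let

$$\Omega(x)=\frac{\ell}{\pi x\sqrt{1-x^2}},\qquad \nu(x)=(1+\ell^{-1/6})\Omega(x),\qquad a=\ell^{-1/3},$$

and

$$K_x(s)=\frac{\sin\{\nu(x)(s-x)\}}{\pi(s-x)}\left(1-\frac{(s-x)^2}{a^2}\right)_+^3 .$$

We estimate $\psi'$ and $\psi''$ by

$$\widehat\psi_1(x)=\frac2x\left[\widetilde\psi(x)-\widetilde\psi(x/2)+\int_{(x/2,x]}(s-x/2)\,\widehat N(ds)\right],\tag{7}$$

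$$\widehat\psi_2(x)=\widetilde\psi''(x)+\int K_x(s)\,\{\widehat N(ds)-\widetilde\psi''(s)\,ds\}.\tag{8}$$

The cross ratio estimator is

$$\widehat\theta(t)=\frac{\widetilde\psi(\widehat x)\,\widehat\psi_2(\widehat x)}{\widehat\psi_1(\widehat x)^2},\qquad \widehat x=\widehat x(t).\tag{9}$$

It does not depend on $\kappa$, and its bandwidth $1/\nu(\widehat x)$ contains no unknown quantity.

## 3 Asymptotic normality and confidence bands

From now on, $I$ is a nondegenerate compact interval in $(0,1)$. The symbols $O_P$ and $o_P$ are uniform over $\mathcal P(\kappa)$. Write $\mathbb P_n$ for the empirical measure, and put

$$U(x)=\frac{\delta K_x(R)}{W(R)},\qquad L_n(x)=(\mathbb P_n-P)U(x),$$

$$\sigma^2(x)=\frac{1}{\pi^2\,x\sqrt{1-x^2}\,\rho(x)}.\tag{10}$$

**Theorem 1** *Assume (a)–(c). Uniformly in $t$ with $x=x(t)\in I$,*

$$\frac{\widehat\theta(t)}{\theta(t)}-1=\frac{L_n(x)}{\psi''(x)}+O_P(n^{-1/2}\ln\ln n).\tag{11}$$

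*Moreover,*

$$\left(\frac{n}{\ln n}\right)^{1/2}\frac{\widehat\theta(t)-\theta(t)}{\theta(t)\sigma(x)}\xrightarrow{d}N(0;1),$$

*and the distribution functions converge uniformly over $\mathcal P(\kappa)$ and over these $t$.*

For simultaneous inference, put $\widehat U_i(x)=\delta_iK_x(\widehat R_i)/\widehat W(\widehat R_i)$. Let $\overline U(x)$ and $\widehat v(x)^2$ be the empirical mean and variance of these variables. Take $p=\lceil\ell^4\rceil$ equally spaced points $x_1,\dots,x_p$ spanning $I$, and independent standard normal multipliers $\zeta_i$. Let $c_n$ be the $(1-\alpha)$-quantile, given the data, of

$$\max_{k\le p}\frac{\big|\sum_i\zeta_i\{\widehat U_i(x_k)-\overline U(x_k)\}\big|}{n^{1/2}\,\widehat v(x_k)}.$$

**Theorem 2** *Assume (a)–(c) and let $0<\alpha<1$. Uniformly over $\mathcal P(\kappa)$,*

$$P\left(|\widehat\theta(t)-\theta(t)|\le\frac{c_n\,\widetilde\psi(\widehat x)\,\widehat v(\widehat x)}{n^{1/2}\,\widehat\psi_1(\widehat x)^2}\ \text{ for all }t\text{ with }\widehat x(t)\in I\right)\to1-\alpha .$$

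*The width of this band is $O_P((n^{-1}\ln n\,\ln\ln n)^{1/2})$.*

## 4 Optimality of the cross ratio function estimator

Fix a model. Let $\mathcal N_\varepsilon$ consist of the models with the same baseline hazards and censoring distribution whose frailty distribution is within total variation distance $\varepsilon$ of $G$. Let $w\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Define the local minimax risk

$$r_n(\varepsilon)=\inf_{\theta^*}\sup_{P\in\mathcal N_\varepsilon}E_P\,w\big((n/\ln n)^{1/2}\{\theta^*-\theta_P(t)\}\big).$$

The infimum is over all estimators, including those that use $\Lambda_1$, $\Lambda_2$ and the censoring distribution. Let $\zeta$ be standard normal.

**Theorem 3** *(i) Assume (a)–(c) and $0<x=x(t)<1$. Then*

$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}r_n(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}r_n(\varepsilon)=E\,w\big(\theta(t)\sigma(x)\zeta\big),\tag{12}$$

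*and the estimator (9) attains this limit.*

*(ii) Suppose instead that the pairs are uncensored, that frailties are positive, and that (2) holds with continuous nondecreasing $\Lambda_j$ mapping $[0,\infty)$ onto itself. If $x=x(t)>0$, then (12) holds with*

$$\sigma^2(x)=\frac{1}{\pi^2x^2\psi''(x)}.\tag{13}$$

To measure the error over a region, put

$$\Delta_n(\theta^*,P)=\left(\frac{n}{2\ln n\,\ln\ln n}\right)^{1/2}\sup_{t:\,x(t)\in I}\frac{|\theta^*(t)-\theta_P(t)|}{\theta_P(t)\,\sigma_P(x(t))}.$$

**Theorem 4** *For every $\eta>0$,*

$$\sup_{P\in\mathcal P(\kappa)}P\{\Delta_n(\widehat\theta,P)>1+\eta\}\to0 .$$

*Around every model in $\mathcal P(\kappa)$, and for all $\varepsilon,\eta>0$,*

$$\inf_{\theta^*}\sup_{P\in\mathcal N_\varepsilon}P\{\Delta_n(\theta^*,P)>1-\eta\}\to1 .$$

## 5 Discussion on Theorems 1–4

### 5.1 Comparison with other estimators

Relative to a correctly specified regular parametric model, leaving $G$ unspecified multiplies the variance by a factor of order $\ln n$. Not knowing the baseline hazards and the censoring distribution costs nothing further, even in the constant.

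The Clayton, Gumbel and Frank copulas simulated by Abrams et al. (2020) all have the form (2). For them, the squared error of (9) is of order $n^{-1}\ln n$, against $n^{-2/3}$ for the Bernstein estimator. The latter, of course, does not need (2).

As an example, take uncensored data from Clayton's model with constant cross ratio $\theta>1$. The minimax variance obtained from (13) is

$$\frac{\ln n}{n}\cdot\frac{\theta(\theta-1)^2}{\pi^2S(t)\{1-S(t)^{\theta-1}\}^2}.$$

### 5.2 The end of follow-up

The product $x\rho(x)$ does not depend on the scale of $Z$. On an arbitrary scale, with $\bar x=\Lambda_1(\tau_1)+\Lambda_2(\tau_2)$, formula (10) reads

$$\sigma^2(x)=\frac1{\pi^2x\rho(x)}\left(1-\frac{x^2}{\bar x^2}\right)^{-1/2}.$$

The first factor counts the doubly uncensored pairs near the level $x$, as in any smoothing problem. The second is not local. It arises because late observations restrict how fast the error in a Laplace transform can oscillate at earlier times.

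This factor involves the length of follow-up but not the fraction followed that long. Extending the follow-up of an arbitrarily small fixed fraction of the pairs therefore lowers it by the full amount.

### 5.3 Required conditions

Condition (c) holds for some $\kappa$ whenever $P(Z>0)>0$ and both $\Lambda_j(\tau_j)$ are positive. Discrete frailties, cure fractions and frailties without a mean are thus included. The censoring times may be equal, dependent or discrete.

## 6 Clusters of size three

Suppose now that three times have joint survival function $\psi(\Lambda_1(t_1)+\Lambda_2(t_2)+\Lambda_3(t_3))$, with $\Lambda_3$ continuous and nondecreasing and $\Lambda_3(0)=0$. We keep the normalization in (a) and the target (3).

Apply Sect. 2.2 to components 1 and 3, obtaining $\Lambda_1^*$ and $\Lambda_3^*$, and put $\widetilde\Lambda_3=\Lambda_3^*\,\widetilde\Lambda_1(\tau_1)/\Lambda_1^*(\tau_1)$. Let $e_x(y_1,y_2,y_3)$ be the area of

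$$\{(s_1,s_2):0\le s_1\le y_1,\ 0\le s_2\le y_2,\ 0\le x-s_1-s_2\le y_3\}.$$

Define $\widehat W_3$ and $\widehat N_3$ as in Sect. 2.2, using this area, the indicators $\delta_{1i}\delta_{2i}\delta_{3i}$ and the sums $\sum_{j=1}^3\widetilde\Lambda_j(Y_{ji})$. Let $\check\theta$ be (9) with $\widehat\psi_2$ replaced by

$$\check\psi_2(x)=\frac2x\left[\widehat\psi_1(x)-\widehat\psi_1(x/2)-\int_{(x/2,x]}(s-x/2)\,\widehat N_3(ds)\right].$$

This estimator involves no smoothing.

**Theorem 5** *Assume the trivariate model above, with (a). Let $(C_1,C_2,C_3)$ be independent of the failure times, with $0\le C_j\le\tau_j$ and $P(C_j=\tau_j\text{ for all }j)\ge\kappa$. Assume (c) for the pairs $(1,2)$ and $(1,3)$. Then, uniformly over such models,*

$$\sup_{t:\,x(t)\in I}|\check\theta(t)-\theta(t)|=O_P(n^{-1/2}).$$

## 7 Discussion

Under a shared frailty model, the cross ratio function can be estimated from censored pairs almost as fast as a parameter, and from triples at the parametric rate. Within this model, Theorems 1–4 provide an optimal bandwidth and a valid bootstrap for the estimator (9). They say nothing about the Bernstein estimator itself, or about data for which (2) fails.

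The results are asymptotic, and the remainder terms decrease only logarithmically relative to the main term. We have not studied finite sample behaviour or the computation of the preliminary fit. The proofs use only that this fit has the form (a) and is uniformly within $O_P(n^{-1/2})$ of $S$. The endpoints $x=0$ and $x=1$, and the efficient variance for triples, remain to be treated.

## Appendix: Proofs of Theorems 1–5

The constants $c,C>0$ depend only on $\kappa$ and the compact intervals involved. In the lower bounds they may also depend on the fixed model and on $\gamma$. We take $n$ large, and fix a compact interval $I'\subset(0,1)$ containing $I$ in its interior.

For a Vapnik–Chervonenkis class of subsets of an event $A$,

$$E\sup|\mathbb P_n-P|\le C\{P(A)/n\}^{1/2}\tag{14}$$

(van der Vaart and Wellner 1996, Theorem 2.14.1). Integration by parts then gives

$$\sup_f|(\mathbb P_n-P)\{\delta f(R)\}|=O_P(n^{-1/2}),\tag{15}$$

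where $f$ ranges over the functions with supremum norm and total variation at most one.

For $x\in I$, the kernel $K_x$ is supported in the interior of $I'$. It is twice continuously differentiable in $(x,s)$, and its derivatives of order $j\le2$ are bounded by $C\ell^{1+j}$. The substitution $y=\nu(x)(s-x)$ gives

$$\int|K_x|\le C\ln\ell,\qquad\int K_x^2=(1+o(1))\frac{\Omega(x)}\pi,\qquad\int(\partial_xK_x)^2\le C\ell^3.\tag{16}$$

**Lemma 1** *On $\mathcal P(\kappa)$ we have $\Lambda_j(\tau_j)\ge c$, and $c\le|\psi^{(k)}(s)|\le Cs^{-k}$ for $0<s\le1$ and $0\le k\le3$. The function $W$ is Lipschitz, and $W\ge c$ on $I$. Each of the following is $O_P(n^{-1/2})$:*

$$\|\widetilde\Lambda_j-\Lambda_j\|_\infty,\qquad\sup_{0<s\le1}s|\widetilde\psi(s)-\psi(s)|,\qquad\sup_I|\widehat W-W|,$$

$$\sup_{\text{intervals }A\subset I}\Big|\widehat N(A)-\int_A\psi''\Big|,\qquad\sup_I|\widehat\psi_1-\psi'|.$$

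*Proof* The upper bounds on $\psi^{(k)}$ hold for every Laplace transform, since $z^ke^{-sz}\le Cs^{-k}$. Put $b_j=\Lambda_j(\tau_j)$ and $b=b_1\wedge b_2\le1/2$. Condition (c) says that $\psi(b_j)-\psi(1)\ge\kappa$ for both $j$. Taking the larger $b_j=1-b$ gives $Cb\ge\kappa$ and $\psi(1/2)-\psi(1)\ge\kappa$.

The function $e^{-z/2}-e^{-z}$ vanishes at $0$ and $\infty$. Hence $G$ has mass at least $c$ in $[c,1/c]$, which gives the lower bounds on $|\psi^{(k)}|$. By (5), $W$ is Lipschitz and $W(x)\ge\kappa\min(x,1-x,b)$.

Given $Y_1\ge t_1$, the variables $T_2$ and $C_2$ are independent. The population versions of the two sums in (6) are therefore $-\ln S(t_1,0)$ and $-\ln\{S(t)/S(t_1,0)\}$. The population denominators are monotone and at least $\kappa\psi(1)$. By (14) and integration by parts, $\|\widehat S-S\|_\infty=O_P(n^{-1/2})$. Thus

$$\epsilon:=\|\widetilde S-S\|_\infty\le2\|\widehat S-S\|_\infty+n^{-1/2}=O_P(n^{-1/2}).$$

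If $\epsilon\le\kappa/4$, the bounds on the derivatives also apply to $\widetilde\psi$, with $\kappa/2$ in place of $\kappa$. So $\widetilde\psi^{-1}$ is $C$-Lipschitz on $[\widetilde\psi(1),1]$. The function $g(s)=\widetilde\psi^{-1}\{\psi(s)\vee\widetilde\psi(1)\}$ then satisfies

$$|g(x(t))-\widehat x(t)|\le C\epsilon\quad\text{for all }t.\tag{17}$$

Apply (17) at $(t_1,t_2)$, $(t_1,0)$ and $(0,t_2)$. By continuity of the $\Lambda_j$,

$$|g(r+s)-g(r)-g(s)|\le\epsilon':=3C\epsilon,\qquad(r,s)\in[0,b_1]\times[0,b_2].$$

The same inequality holds for $g_0(s)=g(s)-sg(b)/b$, which vanishes at $b$. Let $\mu=\max_{[0,b]}|g_0|$. For $s\le b/2$, we have $2|g_0(s)|\le\mu+\epsilon'$. For $b/2\le s\le b$, we have $|g_0(s)|\le|g_0(b-s)|+\epsilon'$. Hence $\mu\le3\epsilon'$.

Next, $|g_0(s)-g_0(s-b)|\le\epsilon'$ on $[b,1]$, so $|g_0|\le(3+1/b)\epsilon'$ on $[0,1]$. Since $|g(1)-1|\le C\epsilon$, it follows that $|g(s)-s|\le C\epsilon$. Now (17) gives $\|\widetilde\Lambda_j-\Lambda_j\|_\infty\le C\epsilon$.

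We also have $|\widetilde\psi(\widehat x(t))-\psi(x(t))|\le\epsilon$ and $|\widetilde\psi'(s)|\le1/s$. These give $s|\widetilde\psi(s)-\psi(s)|\le C\epsilon$ when $s$ exceeds a large multiple of $\epsilon$. For smaller $s$ this bound is trivial.

The function $e_x$ is Lipschitz in its arguments and is an integral of indicators of quadrants. The claim for $\widehat W$ thus follows from (5) and (14), and it holds on $I'$ as well.

For an interval $A\subset I$, the event $\{\widehat R_i\in A\}$ lies between the events that $R_i$ belongs to $A$ shrunk and to $A$ enlarged by $C\epsilon$. On these events, the weights $1/\widehat W(\widehat R_i)$ and $1/W(R_i)$ differ by $O_P(n^{-1/2})$, uniformly in $i$. The claim for $\widehat N$ follows from (15) and the boundedness of $\psi''$ on $I'$.

Finally, (7) is the empirical version, for $f=\psi$, of the identity

$$f'(x)=\frac2x\left[f(x)-f(x/2)+\int_{x/2}^x(s-x/2)f''(s)\,ds\right].\tag{18}$$

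The last claim follows from the preceding ones, applied on a larger compact interval. □

**Lemma 2** *Let $D=\widetilde\psi-\psi$. Uniformly in $x\in I$,*

$$D''(x)-\int K_x(s)D''(s)\,ds=O_P(n^{-1/2}).$$

*Proof* The function $F(z)=zD(z)/(1+z)$ is analytic and bounded by $2$ on $\operatorname{Re}z>0$. By Lemma 1, there is a random $A\ge2$ with $A=O_P(1)$ such that $|F|\le An^{-1/2}$ on $(0,1]$.

The map $u\mapsto1/\cosh u$ sends the strip $|\operatorname{Im}u|<\pi/2$ into the right half-plane, and the real line onto $(0,1]$. Hadamard's three lines theorem gives

$$|F(1/\cosh u)|\le A\,n^{-1/2}\exp(\ell\,|\operatorname{Im}u|/\pi).$$

The branch $u(z)=\operatorname{arcosh}(1/z)$ is analytic near $I$ and real on the real axis there, and $\ell|u'(x)|/\pi=\Omega(x)$. For $|z-x|\le2a$ we therefore have $|\operatorname{Im}u(z)|\le(|u'(x)|+Ca)|\operatorname{Im}z|$. Cauchy's estimate on circles of radius $1/\ell$ yields

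$$|D''(x+y)|\le CA\ell^2n^{-1/2}\exp\{(\Omega(x)+C\ell^{2/3})|\operatorname{Im}y|\},\qquad|y|\le a.\tag{19}$$

Put $f(y)=D''(x+y)(1-y^2/a^2)^3$ and $\nu=\nu(x)$. Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower semicircles from $-a$ to $a$. Move the path of integration to $\Gamma_-$, split the sine into exponentials, and move the term containing $e^{i\nu y}$ to $\Gamma_+$. The residue at zero gives

$$\int_{-a}^af(y)\frac{\sin\nu y}{\pi y}\,dy-f(0)=\frac1{2\pi i}\left[\int_{\Gamma_+}f(y)e^{i\nu y}\frac{dy}y-\int_{\Gamma_-}f(y)e^{-i\nu y}\frac{dy}y\right].$$

At $y=ae^{i\phi}$ we have $|1-y^2/a^2|=2|\sin\phi|$. Also $a\{\nu-\Omega(x)-C\ell^{2/3}\}\ge c\ell^{1/2}$. By (19), the right-hand side is at most

$$CA\ell^2n^{-1/2}\int_0^\pi\sin^3\phi\;e^{-c\ell^{1/2}\sin\phi}\,d\phi\le CAn^{-1/2}$$

in absolute value. □

**Lemma 3** *Uniformly in $x\in I$,*

$$\int K_x(s)\{\widehat N(ds)-\psi''(s)\,ds\}=L_n(x)+O_P(n^{-1/2}\ln\ell).$$

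*Proof* By Lemma 1, (15) and (16), $\mathbb P_n\{\delta|K_x(\widehat R)|\}=O_P(\ln\ell)$ uniformly in $x$. Replacing $\widehat W(\widehat R)$ by $W(R)$ in $\int K_x\,d\widehat N$ therefore costs $O_P(n^{-1/2}\ln\ell)$.

On $\{\delta=1\}$ we have $\widehat R-R=d_1(X_1)+d_2(X_2)$, where

$$d_j(s)=\widetilde\Lambda_j(\Lambda_j^{-1}(s))-s,\qquad0\le s\le b_j.$$

Each $d_j$ has supremum norm $O_P(n^{-1/2})$ and total variation at most $2$. Taylor expansion of $K_x(\widehat R)$ about $R$ has remainder $O_P(\ell^3/n)$. By symmetry, it remains to show that

$$\mathbb P_n\{f_x\,d_1(X_1)\}=O_P(n^{-1/2}\ln\ell),\qquad f_x=\delta K_x'(R)/W(R).\tag{20}$$

Divide $[0,b_1]$ into $M=\lceil n^{2/3}\rceil$ equal cells. Let $A_k$ be the event that $\delta=1$, $R\in I'$ and $X_1$ lies in cell $k$. Then $P(A_k)\le C/M$, and Bernstein's inequality gives $\max_k\mathbb P_n(A_k)=O_P(1/M)$. The oscillations of $d_1$ over the cells sum to at most $2$. Freezing $d_1$ on each cell thus shows that

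$$|\mathbb P_n\{f_xd_1(X_1)\}|\le O_P(\ell^2/M)+\|d_1\|_\infty\sum_k\big\{|(\mathbb P_n-P)f_x1_{A_k}|+|Pf_x1_{A_k}|\big\}.$$

The total variation of $K_x'/W$ is at most $C\ell^3$. By integration by parts and (14),

$$E\sup_x\sum_k|(\mathbb P_n-P)f_x1_{A_k}|\le C\ell^3M(nM)^{-1/2}\to0.$$

For the other sum, let $\chi=\psi''/W$, which is bounded and Lipschitz on $I'$. Conditioning on $(V_1,V_2)$ gives

$$\sum_k|Pf_x1_{A_k}|\le E\int_0^{V_1}\left|\int_0^{V_2}(K_x'\chi)(s+y)\,dy\right|ds.$$

After integration by parts, the inner integral is at most $C\{|K_x(s)|+|K_x(s+V_2)|+\int|K_x|\}$ in absolute value. Its integral over $s$ is at most $C\ln\ell$, whatever the values of $V_1$ and $V_2$. This proves (20). □

**Proof of Theorem 1** By (8) and Lemmas 2 and 3,

$$\widehat\psi_2-\psi''=L_n+O_P(n^{-1/2}\ln\ell)$$

uniformly on compact subsets of $(0,1)$. On such sets, (15) gives

$$\sup|L_n|=O_P(\ell^2n^{-1/2}),\qquad\sup|L_n'|=O_P(\ell^3n^{-1/2}).\tag{21}$$

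By Lemma 1, the errors of $\widehat x$, $\widetilde\psi$ and $\widehat\psi_1$ are $O_P(n^{-1/2})$. In particular, $L_n(\widehat x)-L_n(x)=O_P(\ell^3/n)$. Substitution in (9) proves (11).

By (4), (16) and the Lipschitz continuity of $\chi$,

$$v(x)^2:=\operatorname{Var}U(x)=\int K_x^2\chi-O(\ln^2\ell)=(1+o(1))\,\ell\,\psi''(x)^2\sigma^2(x).\tag{22}$$

Since $|U(x)|\le C\ell$, the Berry–Esseen theorem gives uniform asymptotic normality of $n^{1/2}L_n(x)/v(x)$. The remainder in (11) is negligible because $\ln\ell=o(\ell^{1/2})$. □

**Proof of Theorem 2** We use three results from Chernozhukov et al. (2017; Proposition 2.1, Theorem 4.1 with Remark 4.1, and Lemma A.1). Consider $n$ i.i.d. centred vectors in $\mathbb R^p$, $p\ge3$, whose coordinates have unit variance and are bounded by $B_n\ge1$. Let $\Xi$ be a centred Gaussian vector with the same covariance matrix.

- The laws of the normalized sum and of $\Xi$ differ on rectangles by at most $C\{B_n^2\ln^7(pn)/n\}^{1/6}$.
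- Changing the covariances of $\Xi$ by at most $d$ changes its rectangle probabilities by at most $Cd^{1/3}\ln^{2/3}p$.
- The variable $\max_k|\Xi_k|$ falls in an interval of length $d$ with probability at most $Cd(\ln p)^{1/2}$.

Apply these to the coordinates $\{U(x_k)-EU(x_k)\}/v(x_k)$, for which $B_n=C\ell^{1/2}$. By Lemma 1 and (15), the empirical means and covariances of the $\widehat U_i(x)$ differ from the means and covariances of the $U(x)$ by $O_P(\ell^Cn^{-1/2})$, uniformly in their arguments.

By (21), (22) and $|v'|\le C\ell^2$, the function $n^{1/2}L_n/v$ has Lipschitz constant $O_P(\ell^3)$. The range of $\widehat x$ is $[0,1]$. Hence (11), applied on $I'$, gives

$$\sup_{t:\,\widehat x(t)\in I}\frac{n^{1/2}\widehat\psi_1(\widehat x)^2|\widehat\theta(t)-\theta(t)|}{\widetilde\psi(\widehat x)\widehat v(\widehat x)}=\max_k\frac{n^{1/2}|L_n(x_k)|}{v(x_k)}+O_P(\ell^{-1/2}\ln\ell).$$

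The remainder is $o_P((\ln p)^{-1/2})$. By the first and third results, the Kolmogorov distance between the left-hand side and $\max_k|\Xi_k|$ tends to zero. By the second, the same holds in probability for the conditional law of the bootstrap statistic. The coverage statement follows, because $\max_k|\Xi_k|$ has a continuous distribution.

The statement on the width follows from (22) and the union bound $c_n\le\{2\ln(2p/\alpha)\}^{1/2}$. □

**Proof of Theorem 3** We first treat (i). For small $\varepsilon$ we have $\mathcal N_\varepsilon\subset\mathcal P(\kappa/2)$, and $\theta(t)\sigma(x)$ is continuous in $G$. The upper bound therefore follows from Theorem 1. The lower bound takes three steps.

*Step 1: a perturbation of $\psi$.* Fix $0<\gamma<1$. Put $\omega=(1-\gamma)\ell/\pi$ and $\beta=\ell^{1/2}$, and define

$$B(y)=\int_\gamma^1\frac{\cos(ry)}{r^2}\,dr,\qquad q(y)=\omega^{-3/2}e^{-\beta y^2}B(\omega y).$$

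Both functions are even and entire. For real $y$ and $j\le2$, $|B^{(j)}(y)|\le C/(1+|y|)$. Since $B''(y)=-(\sin y-\sin\gamma y)/y$,

$$B''(0)=-(1-\gamma),\qquad\int_{\mathbb R}(B'')^2=\pi(1-\gamma).$$

For $j\le4$ and $|\operatorname{Im}y|\le\pi/2$,

$$|q^{(j)}(y)|\le C\ell^j(1+|y|)^j\exp\{\omega|\operatorname{Im}y|+\beta(\operatorname{Im}y)^2-\beta(\operatorname{Re}y)^2\}.\tag{23}$$

Let $u(s)=\operatorname{arcosh}(1/s)$, $u_0=u(x)>0$ and $\varphi(u)=q(u-u_0)+q(u+u_0)$. The function $\cosh$ maps the strip $|\operatorname{Im}u|<\pi/2$ onto the right half-plane, identifying only $u$ with $-u$. As $\varphi$ is even, $\varphi(u)=\Phi(\cosh u)$ with $\Phi$ analytic on that half-plane. Define

$$D_n(z)=\frac{\Phi(1/z)}{1+z}.$$

Near $u=0$, evenness bounds $\Phi'$ and $\Phi''$ in terms of the first four derivatives of $\varphi$. As $s\to0$, the Gaussian factor in (23) dominates every power of $1/s$. Hence $D_n$, $D_n'$ and $D_n''$ are $O(e^{-c\beta})$ on $(0,1]$ outside any fixed neighbourhood of $x$. Within a small such neighbourhood, the chain rule gives

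$$D_n''(s)=\frac{u'(s)^2}{1+s}\,\omega^{1/2}e^{-\beta y^2}B''(\omega y)+o(1),\qquad y=u(s)-u_0,$$

uniformly in $s$. The same calculation gives

$$|D_n^{(j)}(s)|\le\frac{C\omega^{j-3/2}}{1+\omega|s-x|},\qquad0<s\le1,\quad j\le2.\tag{24}$$

Consequently,

$$\frac{D_n''(x)}{\omega^{1/2}}\to-\frac{(1-\gamma)u'(x)^2}{1+x},\qquad\int_0^1\frac{(D_n'')^2W}{\psi''}\to J:=\frac{\pi(1-\gamma)|u'(x)|^3W(x)}{(1+x)^2\psi''(x)}.\tag{25}$$

*Step 2: the perturbation comes from a frailty distribution.* Use (23) and $\Phi'(\cosh u)=\varphi'(u)/\sinh u$. On the right half-plane they give

$$|\Phi(z)|+|\Phi'(z)|\le A_n(1+|z|)^{-2},\qquad A_n=C\ell^Ce^{\pi\omega/2+\pi^2\beta/4}=n^{(1-\gamma)/2+o(1)}.$$

Thus $|D_n(z)|+|D_n'(z)|\le CA_n/|1+z|$ there, and $D_n(0+)=0$. By the Paley–Wiener theorem and Plancherel's identity, $D_n$ is the Laplace transform of a real function $m_n$ with $\int_0^\infty(1+r^2)m_n(r)^2\,dr\le CA_n^2$. Hence $\|m_n\|_1\le CA_n$ and $\int m_n=0$.

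For $h\in\mathbb R$, define

$$G_{n,h}(dr)=\Big(1-\frac2\ell\Big)G(dr)+\left\{\frac{e^{-r}}\ell+\frac{|m_n(r)|}{\ell\|m_n\|_1}+\frac h{n^{1/2}}m_n(r)\right\}dr.\tag{26}$$

Since $\ell A_nn^{-1/2}\to0$, this is a probability distribution for large $n$, and it tends to $G$ in total variation. Its Laplace transform is $\psi_n+hn^{-1/2}D_n$. Here $\psi_n\to\psi$ with all derivatives, locally uniformly on $(0,\infty)$, and $|\psi_n^{(j)}|\ge|\psi^{(j)}|/2$.

*Step 3: local asymptotic normality.* Relative to a measure that does not involve $G$, an observation has density $|\psi^{(k)}(R)|$, where $k=\delta_1+\delta_2$. The likelihood ratio of $G_{n,h}$ to $G_{n,0}$ is therefore

$$1+hn^{-1/2}s_n,\qquad s_n=D_n^{(k)}(R)/\psi_n^{(k)}(R).$$

Under $G_{n,0}$, the score $s_n$ has mean zero. By (24) it is $O(\ell^{1/2})$, and it is $o(1)$ when $k<2$. By (4) and (25), $Es_n^2\to J$. The log-likelihood ratio of the sample thus equals

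$$hn^{-1/2}\sum_is_{ni}-h^2J/2+o_P(1),\qquad n^{-1/2}\sum_is_{ni}\xrightarrow{d}N(0;J).$$

By (3), (24) and (25), $(n/\ell)^{1/2}\{\theta_{n,h}(t)-\theta_{n,0}(t)\}\to h\dot\theta$, where

$$\dot\theta=-\frac{(1-\gamma)^{3/2}\theta(t)u'(x)^2}{\pi^{1/2}(1+x)\psi''(x)}.$$

Since $|u'(x)|=1/(x\sqrt{1-x^2})$,

$$\dot\theta^2/J=(1-\gamma)^2\theta(t)^2\sigma^2(x).\tag{27}$$

Under these two expansions, the Hájek–Le Cam theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) applies. It states that, for any sequence of estimators, the supremum over finite sets of $h$ of the lower limit of the maximal risk is at least $Ew(\dot\theta J^{-1/2}\zeta)$. Letting $\gamma\downarrow0$ proves (i).

For the upper bound in (ii), censor the data artificially at $\tau_j\ge t_j$ with $\Lambda_j(\tau_j)\ge x$. Then $W(x)=x$. Apply (i) in the form given in Sect. 5.2, and let $\tau_1,\tau_2\to\infty$.

For the lower bound in (ii), take $u(s)=\ln s$ and $D_n(z)=q(\ln z-\ln x)/(1+z)$. By (23), the bounds on $D_n$ and $D_n'$ in Step 2 remain valid. Outside a fixed neighbourhood of $x$ we have $|D_n''(s)|\le Ce^{-c\beta}(1+s)^{-4}$, while the exponential component of (26) gives $\psi_n''(s)\ge\ell^{-1}(1+s)^{-3}$. This region therefore contributes $o(1)$ to the supremum and to the variance of the score. Relations (25) and (27) now hold with $W(s)=s$, $u'(x)=1/x$, integration over $(0,\infty)$, and $\sigma$ given by (13). Step 3 completes the proof. □

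**Proof of Theorem 4** For the upper bound, (11), (22) and the Gaussian approximation in the proof of Theorem 2 reduce the claim to

$$\max_k|\Xi_k|\le(1+o_P(1))(2\ln\ell)^{1/2}.$$

By (16) and (22), the standard deviation of $\Xi_j-\Xi_k$ is at most $C\ell|x_j-x_k|$. Take a subgrid with mesh of order $1/(\ell\ln\ell)$. By the union bound, the maximum over this subgrid is at most $(1+o_P(1))(2\ln\ell)^{1/2}$. The differences between the coordinates and their nearest subgrid neighbours are uniformly $O_P((\ln p)^{1/2}/\ln\ell)=o_P(1)$. This proves the upper bound.

For the lower bound, fix $0<\gamma<1$ and take $M=\lceil\ell^{1-\gamma}\rceil$ equally spaced points $x_k$ spanning $I$. Construct $D_{nk}$, $m_{nk}$ and $J_k$ at each point as in the preceding proof. All estimates there are uniform in $x\in I$. Put $h=(1-\gamma)(2\ln\ell)^{1/2}$.

For $\xi\in\{-1,1\}^M$, define $G_\xi$ by (26) with two changes. Replace $|m_n|/\|m_n\|_1$ by the probability density proportional to $\sum_k|m_{nk}|$, and replace $hm_n$ by $h\sum_k\xi_kJ_k^{-1/2}m_{nk}$. Since $\ell MhA_nn^{-1/2}\to0$, these are probability distributions. They tend to $G$ in total variation, uniformly in $\xi$.

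Regard cross ratios as functions of $x$, and let $\theta_0$ correspond to $\xi=0$. By (24), $\sum_{j\ne k}|D_{nj}''(x_k)|=o(\omega^{1/2})$, and the lower derivatives are negligible as well. Hence (27) gives

$$\theta_\xi(x_k)-\theta_0(x_k)=-\xi_k\{(1-\gamma)^2+o(1)\}\,\theta(x_k)\sigma(x_k)\left(\frac{2\ell\ln\ell}n\right)^{1/2}.$$

For large $n$, an estimator with $\Delta_n\le(1-\gamma)^3$ therefore determines every sign $\xi_k$. Under the uniform prior, the rule most likely to recover $\xi$ maximizes the likelihood. It suffices to show that, with probability tending to one uniformly in the true $\xi$, changing some single sign increases the likelihood.

Under $G_\xi$, the likelihood ratio of one observation for changing sign $k$ is $1+2hn^{-1/2}s^{(k)}$, where

$$s^{(k)}=-\xi_kJ_k^{-1/2}D_{nk}^{(\delta_1+\delta_2)}(R)\big/\psi_\xi^{(\delta_1+\delta_2)}(R).$$

These scores have mean zero and variance $1+o(1)$, and they are $O(\ell^{1/2})$. Since $\omega|x_j-x_k|\ge c\ell^\gamma$ for $j\ne k$, (24) shows that their correlations are uniformly $o(1)$. With $Q_k=n^{-1/2}\sum_is_i^{(k)}$, Taylor expansion and Hoeffding's inequality give the log-likelihood ratios

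$$2h\{Q_k-h(1+o_P(1))\},$$

uniformly in $k$.

Apply the first result quoted in the proof of Theorem 2, and then Slepian's inequality to compare with an equicorrelated Gaussian vector. This gives

$$\max_kQ_k\ge(1-o_P(1))(2\ln M)^{1/2}=(1-o_P(1))(1-\gamma)^{-1/2}h.$$

Some log-likelihood ratio is therefore positive with probability tending to one. Choosing $\gamma$ with $(1-\gamma)^3\ge1-\eta$ completes the proof. □

**Proof of Theorem 5** Lemma 1, applied to both pairs, gives $c\le\Lambda_j(\tau_j)\le C$ and $\|\widetilde\Lambda_j-\Lambda_j\|_\infty=O_P(n^{-1/2})$ for $j=1,2,3$.

The vector $(X_1,X_2,X_3)$ has density $-\psi'''(x_1+x_2+x_3)$. On the event that no component is censored, its sum therefore has sub-density $-\psi'''W_3$, where $W_3(x)=Ee_x(V_1,V_2,V_3)$. The function $W_3$ is Lipschitz and bounded below on compact subsets of $(0,1)$. As in (5),

$$\psi(x)W_3(x)=Ee_x(\Lambda_1(Y_1),\Lambda_2(Y_2),\Lambda_3(Y_3)).$$

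For $x\le1$, the area $e_x$ is Lipschitz in its arguments and is an integral of indicators of orthants. The arguments for $\widehat W$ and $\widehat N$ in Lemma 1 thus give

$$\widehat N_3(A)=-\int_A\psi'''+O_P(n^{-1/2}),$$

uniformly over intervals $A$ in a compact subset of $(0,1)$. Identity (18) with $f=\psi'$ shows that $\check\psi_2-\psi''=O_P(n^{-1/2})$ uniformly on such sets. By Lemma 1, the other components of $\check\theta$ have errors of the same order. □
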